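# Short Impossibility Proofs for Result Diversification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diversification objective scores a set of search results by their relevance and their pairwise distances. Gollapudi and Sharma proposed eight axioms for such objectives and stated that no objective satisfies them all. Their argument iterates a transformation of the input and calls on every axiom.

We give direct proofs. The two strength axioms ask for a fixed gain in score when a relevance or a distance is raised, even if the other values fall. When this requirement is taken literally, four axioms conflict on a single pair of documents. When it is relaxed to any positive gain, a three-move argument still gives impossibility. The relaxed result assumes at least four documents, richness in the sense that every set can be output, and one of two natural conventions for ties. Examples show that the first two assumptions cannot be dropped.

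**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Theory

**Keywords:** Diversification, Axiomatic framework, Impossibility theorem

## 1. INTRODUCTION

A short query can mean several things, so a useful page of results should contain documents that are relevant and also unlike one another. Many objective functions combine these two aims, and a designer needs some ground for choosing among them. Gollapudi and Sharma [4] offered eight axioms for this purpose. Their main theorem says that every objective violates at least one.

In this work, we look for the shortest route to that theorem. Some care is needed, because the wording of the two strength axioms asks for an exact gain in score, while the examples in [4] suggest that an inequality was meant. We treat both readings.

### 1.1 Contributions of this study

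Theorem 1 is the theorem of [4] with the strength axioms read literally. It holds for every universe of at least two documents, however ties are handled. The proof raises one relevance and lowers one distance.

Theorem 2 shows that the conflict survives when the exact gain is replaced by an inequality. It assumes at least four documents, and it uses richness as [4] describes it in words. Ties may be broken by the system, or all tied sets may count as outputs. The proof raises a distance, raises a relevance, and puts the distance back.

We also show that, with the inequality, all eight axioms can be met if there are at most three documents, or if richness is limited to the formal sentence given for it in [4].

### 1.2 Related Work

The only earlier argument we know is the one in the appendix of [4]. The theorem is reported in the recent review of Engelhardt and Büsing [2]. The argument in [4] repeatedly doubles the distances from an unselected document to an optimal set and then rescales. It justifies the doubling by consistency, although that axiom allows such distances only to fall. Our proofs use no step of that argument.

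Two of our devices are borrowed. Forcing an output by rescaling a witness to richness and then applying consistency comes from Kleinberg's impossibility theorem for clustering [5]. Undoing a change to contradict a monotonicity axiom is standard in social choice, as in proofs of the Muller–Satterthwaite theorem [6, 7].

Stability is the analogue of committee monotonicity in multiwinner voting [1]. Faliszewski et al. [3] show that this property singles out the separable committee scoring rules. Theorem 2 has a similar message, that nested outputs leave little room for interaction between documents, but it does not rely on their result.

## 2. AXIOMATIC FRAMEWORK

Let $U=\{u_1,\dots,u_n\}$, with $n\ge 2$, be the documents. The query is fixed and omitted. An *instance* $I$ assigns a positive relevance $w(u)$ to each document and a positive distance $d(u,v)=d(v,u)$ to each two distinct documents. No triangle inequality is imposed.

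We call these numbers the *values* of $I$. The values *inside* a set $S$ are the $w(u)$ and $d(u,v)$ with $u,v\in S$. For a pair $A=\{u,v\}$ we write $d(A)=d(u,v)$. Permission to raise or lower a value includes permission to leave it alone.

An objective $f$ gives each $S\subseteq U$ a real score $f(S;I)$. For $2\le k\le n$, an *output* of size $k$ is a set $S_k^*$ that the system may return, and it has the largest score among sets of that size. No convention for ties is given in [4], so we allow either of the following.

- **Single output.** The system returns one maximizer of each size, chosen by some rule.
- **All maximizers.** Every maximizer counts as an output.

### 2.1 Axioms of diversification

We restate the axioms of [4], keeping their names and numbers.

1. **Scale invariance.** An output remains an output when all values are multiplied by the same positive constant.

2. **Consistency.** An output $S$ remains an output when values inside $S$ are raised and other values are lowered.

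3. **Richness.** Two versions appear in [4]. The verbal one, which we call *full richness*, says that every set of at least two documents is an output at some instance. The formal one, which we call *weak richness*, says that some instance has a unique maximizer of each size.

4. **Stability.** At each instance, every output of size $k$ is contained in every output of size $k+1$.

5. **Independence of irrelevant attributes.** The score of $S$ does not depend on $w(u)$ for $u\notin S$, or on $d(u,v)$ when both $u$ and $v$ lie outside $S$.

6. **Monotonicity.** $f(S\cup\{x\};I)\ge f(S;I)$.

7. **Strength of relevance.** The following hold for all $I$, $S$ and $x\in S$.

   (a) There are $\delta>0$ and $a>w(x)$ such that
   $$f(S;I')=f(S;I)+\delta \tag{1}$$
   whenever $I'$ arises from $I$ by setting $w(x)=a$ and lowering any other values.

   (b) If $f(S\setminus\{x\};I)<f(S;I)$, then some reduction of $w(x)$ alone strictly reduces the score of $S$.

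8. **Strength of similarity.** The following hold for all $I$, all $S$ with $|S|\ge2$, and all $x\in S$. Here $u$ ranges over $S\setminus\{x\}$.

   (a) There are $\delta,b>0$ such that (1) holds whenever $I'$ arises from $I$ by replacing each $d(x,u)$ with $\max\{d(x,u),b\}$ and lowering any other values.

   (b) If $f(S\setminus\{x\};I)<f(S;I)$, then for some $b>0$, replacing each $d(x,u)$ with $\min\{d(x,u),b\}$ strictly reduces the score of $S$.

The words "lowering any other values" render the provision in [4] that the remaining values "could decrease arbitrarily". There it is stated just before the displayed equation, which does not show the lowered values. We take it to be part of the axioms, and both theorems use it. The proofs are in the appendix.

**Theorem 1.** *For every $n\ge2$, no objective satisfies all eight axioms as stated above. Axioms 5, 6, 7(a) and 8(b) are already incompatible.*

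The equality in (1) is demanding. The max-sum objective violates it, although [4] lists that objective as failing only stability. We therefore define the *relaxed* Axioms 7(a) and 8(a) by replacing (1) with
$$f(S;I')>f(S;I). \tag{2}$$

**Theorem 2.** *Let $n\ge4$, and adopt either convention for ties. No objective satisfies Axioms 1, 2, 4 and 5, full richness, and the relaxed Axioms 7(a) and 8(a).*

From full richness the proof needs only two disjoint pairs, each of which is an output at some instance.

## 3. OBJECTIVES

Two objectives explain the hypotheses of Theorem 2. Both remarks hold under either convention for ties.

### 3.1 Max-sum diversification

Let $\sigma(S;I)$ be the sum of the values inside $S$. This is the max-sum objective of [4] without its coefficients. If a single output is wanted, break ties by a fixed order on sets.

*Remark 1.* For $n\le3$, the objective $\sigma$ satisfies all eight axioms, with both versions of richness and with 7(a) and 8(a) relaxed.

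Axioms 1, 5, 6, 7(b) and 8(b) are immediate. For (2), choose $a$ or $b$ larger than $\sigma(S;I)$. Large values inside $S$ make it the unique maximizer of its size, which gives richness.

A change allowed by Axiom 2 does not decrease any difference $\sigma(S)-\sigma(T)$. So $S$ stays optimal and no new tie appears, which gives consistency. Stability holds because the only possible output of size three is $U$.

### 3.2 A fixed-order objective

Define
$$g(S;I)=\sum_{u_i\in S} i+\frac{\sigma(S;I)}{1+\sigma(S;I)}.$$

*Remark 2.* For every $n\ge2$, the objective $g$ satisfies all eight axioms, with weak richness and with 7(a) and 8(a) relaxed.

The fraction lies in $[0,1)$, so at every instance the unique maximizer of size $k$ is $\{u_{n-k+1},\dots,u_n\}$. This gives Axioms 1, 2 and 4 and weak richness. Both terms grow with $S$, which gives Axiom 6. For fixed $S$, the score is a strictly increasing function of $\sigma$, so Axioms 5, 7 and 8 follow as in Remark 1.

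## 4. CONCLUSIONS

Read literally, the axioms conflict because one of them makes a score insensitive to lowering a distance, while another requires the score to fall. With an inequality in place of (1), they still conflict under the hypotheses of Theorem 2. The reason is that raising the relevance of a selected document can pull an unselected partner into the best pair, which consistency and stability together forbid.

Gollapudi and Sharma ask whether impossibility persists for metrics. For Theorem 1 it does: if the proof starts with all distances equal, it visits only metric instances. We do not settle this for Theorem 2. Nor does Theorem 2 cover the weaker variants in which the permission to lower other values is deleted, or in which all maximizers are outputs but only some choice of them must be nested.

## 6. APPENDIX

### 6.1 Impossibility Result

**Proof of Theorem 1.** Take any instance $I$ and any pair $S=\{x,y\}$. Let $a$ and $\delta$ come from Axiom 7(a), and let $I'$ be $I$ with $w(x)$ raised to $a$. By Axioms 5, 6 and 7(a),
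$$f(\{y\};I')=f(\{y\};I)\le f(S;I)<f(S;I)+\delta=f(S;I').$$
So Axiom 8(b) applies at $I'$, and some reduction of $d(x,y)$ takes the score of $S$ below $f(S;I)+\delta$. Axiom 7(a) says that this same reduction leaves the score equal to $f(S;I)+\delta$, a contradiction. □

### 6.2 Impossibility for the Relaxed Axioms

Suppose that $f$ satisfies the axioms listed in Theorem 2.

**Lemma 1.** *Let $X$ and $Y$ be disjoint pairs and let $I$ be an instance. Any one of the three values inside $X$ can be raised, with nothing else changed, so that $X$ scores more than $Y$.*

**Proof.** Take an instance where $X$ is an output, and scale it until every value exceeds the corresponding value of $I$. Lower the values not inside $X$ to those of $I$. By Axioms 1 and 2, $X$ is an output at the resulting instance $I^*$.

Now apply the relaxed Axiom 7(a) or 8(a) to $X$ at $I^*$, raising the chosen value and lowering the other two values inside $X$ to those of $I$. The new instance $I'$ differs from $I$ only in the chosen value, and
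$$f(X;I')>f(X;I^*)\ge f(Y;I^*)=f(Y;I'), \tag{3}$$
where the equality is Axiom 5. □

**Proof of Theorem 2 (single output).** Fix disjoint pairs $A$ and $B$, and start from an instance $J$ where $B$ is an output. Make three moves, using Lemma 1 for the first two.

1. *Raise $d(A)$ so that $A$ scores more than $B$.* Now $B$ is not an output. In the chain $S_2^*\subset\dots\subset S_n^*=U$, the first set has at most one member of $B$ and the last has both. So some output $T$ contains exactly one member $z$ of $B$.

2. *Raise $w(z)$ so that $B$ scores more than $A$.* Now $A$ is not an output. By consistency $T$ is still an output, so by stability it contains an output pair $P$. Then $P\ne A$, and $P\neq B$ because $B\not\subseteq T$.

3. *Lower $d(A)$ to its original value.* Since $P\ne A$, this value is not inside $P$. By consistency $P$ is still an output.

The net effect of the three moves is to raise $w(z)$, a value inside $B$. By consistency the output pair is therefore $B$, which contradicts $P\neq B$. □

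### 6.3 Ties

This subsection is needed only if all maximizers count as outputs. In that case the three moves end with a tie between $P$ and $B$. We exclude the tie using Axioms 6 and 7(b), which are among the eight axioms but are not listed in Theorem 2. **This narrows Theorem 2: under the all-maximizers convention, we prove it only with Axioms 6 and 7(b) added to its list.** The incompatibility of all eight axioms, with full richness, relaxed 7(a) and 8(a), and $n\ge4$, is proved under both conventions.

**Proof (all maximizers, assuming also Axioms 6 and 7(b)).** Fix $J$ and the new value of $d(A)$ as above. For each $z\in B$, fix the value $a_z$ that move 2 would give to $w(z)$, and let $K_z$ be $J$ with $w(z)=a_z$. Keeping these three numbers fixed, we will lower the relevances outside $B$ before making the moves.

Any such lowering preserves the facts that the moves use:

- $B$ is an output at the start, by consistency.
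- $B$ is not an output after move 1, since (3) remains true when relevances outside $B$ are lowered in $I'$.
- $A$ is not an output after move 2. Lowering relevances outside $A\cup B$ changes neither pair's score. Lowering those in $A$ cannot then make $A$ an output, because by consistency it would stay one when they were restored.

It remains to choose the lowering so that $B$ is the only output pair at each $K_z$. Whatever the lowering, $B$ is an output there with the same score $m_z$. Any other output pair lies in a triple with $B$, by stability. So it has the form $\{x,y\}$ with $x\in B$ and $y\notin B$, and its score depends on the lowered values only through $w(y)$.

Suppose such a pair is an output at the original $K_z$. Then $f(\{x\};K_z)<m_z$. Otherwise monotonicity would make all $n-1\ge3$ pairs containing $x$ outputs, and they would not fit in one triple. Axiom 7(b) thus gives a smaller $w(y)$ at which $\{x,y\}$ scores less than $m_z$.

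So for every choice of $x$, $y$ and $z$, there is a value of $w(y)$ at which $\{x,y\}$ is not an output. By consistency it is not an output at any smaller value either. There are finitely many choices, so one lowering serves for all of them. The three moves now give an output pair $P\ne B$ at an instance where $B$ is the only one, a contradiction. □
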